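# Greedy Diversified Batch Selection: A Counterexample and a Short Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection lowers training cost by updating a model on a small part of each batch. Hong et al. (2024) choose that part by maximizing its orthogonalized representativeness, and their main theorem asserts that greedy selection attains a fraction $1-e^{-1}$ of the optimum. **That theorem is false, so it has no proof at its stated strength.** Four samples refute it, and for every budget of at least two the ratio can be arbitrarily small. We prove instead the ratio $\sigma/(1+\sigma)$, where $\sigma>0$ is the least singular value of the normalized features of an optimal subset. The proof examines a single greedy step and uses neither submodularity nor a recurrence. Explicit batches rule out any guarantee above $\sigma$. We also recover $1-e^{-1}$ under a condition that can be checked on the batch. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm attains a constant ratio on all batches.

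## 1. Introduction

Training a large model is expensive, and many samples in a batch carry nearly the same information. Diversified Batch Selection (DivBS) of Hong et al. (2024) exploits this by scoring a subset through the subspace that its features span. Its theoretical support is their Proposition 3.3, which claims a $1-e^{-1}$ approximation ratio for a greedy algorithm. Their argument asserts that an auxiliary function is submodular and then applies the theorem of Nemhauser et al. (1978).

However, the auxiliary function is the length of a projection, and the greedy algorithm is forward regression. For a general target vector, this objective is known not to be submodular, and forward regression can perform arbitrarily badly (Zhang et al., 2015; Altschuler et al., 2016; Elenberg et al., 2018). Batch selection has one extra piece of structure: the target is the sum of all candidate features.

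We show that this structure does not save the claim, and we look for the shortest route to a correct one. The main observation is that *the least productive greedy step already bounds the optimum*. This streamlines an estimate of Altschuler et al. (2016), the closest earlier work. The results are as follows.

- We refute the claim with four integer vectors and locate the faulty step in its proof (Section 3.1).
- We give a short proof of a corrected guarantee (Proposition 3.2), state conditions that restore $1-e^{-1}$ (Proposition 3.3), and treat the faster algorithm used in practice (Proposition 3.4).
- We show that the corrected guarantee is asymptotically sharp for every budget of at least two (Proposition 4.1), and that changing the algorithm cannot repair the original claim unless $\mathrm P=\mathrm{NP}$ (Proposition 4.2).

## 2. Background: Diversified Batch Selection

Fix a batch $B$ of $N_B$ samples and a budget $1\le k<N_B$. Each sample $d$ has a feature vector $u_d$. Hong et al. write $N_S$ for $k$ and $g(d,\theta)$ for $u_d$. Put $s=\sum_{d\in B}u_d$. For $S\subseteq B$, let $V_S$ be the span of its features and $P_S$ the orthogonal projection onto $V_S$. The objective and the auxiliary function are

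$$
r(S)=\max_E\sum_{e\in E}e\cdot s,\qquad r'(S)=\|P_Ss\|,
$$

where $E$ ranges over the orthonormal bases of $V_S$. Let $S^*$ be any maximizer of $r$ subject to $|S|\le k$.

Both algorithms of Hong et al. build sets $\emptyset=S_0\subset S_1\subset\cdots$, one sample at a time. Write $P_i=P_{S_i}$ and $\rho_i=s-P_is$. Ties are broken arbitrarily.

**Algorithm 1 (greedy).** For $i=0,\dots,k-1$, add a sample that maximizes

$$
\frac{|(u_d-P_iu_d)\cdot s|}{\|u_d-P_iu_d\|}=\frac{|u_d\cdot\rho_i|}{\|u_d-P_iu_d\|}. \tag{1}
$$

Call the output $S'$.

**Algorithm 2 (DivBS).** Use the score $|u_d\cdot\rho_i|$ instead, and stop early if $\rho_i=0$. Call the output $S''$.

The claim under study is that every batch satisfies

$$
r(S')\ge(1-e^{-1})\,r(S^*). \tag{2}
$$

We discard zero features and skip candidates for which the denominator in (1) vanishes. If $s=0$, every subset is optimal. If $\dim V_B<k$, Algorithm 1 spans all of $V_B$ and is optimal. We therefore assume $s\ne0$ and $\dim V_B\ge k$.

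## 3. Method: One Greedy Step

### 3.1. Motivation

Take $k=2$ and

$$
u_1=(1,0,0,0),\quad u_2=(0,1,0,0),\quad u_3=(0,0,2,8),\quad u_4=(0,0,2,-8).
$$

Then $s=(1,1,4,0)$. The scores (1) equal $1$ for samples 1 and 2, and $8/\sqrt{68}<1$ for samples 3 and 4. Each of $u_1,u_2$ is orthogonal to all other features, so choosing it changes no other score. Hence $S'=\{1,2\}$. By the closed form in Proposition 3.1 below, $r(S')=2$ and $r(\{3,4\})=4\sqrt2$. Thus

$$
\frac{r(S')}{r(S^*)}\le\frac1{2\sqrt2}<0.36<1-e^{-1},
$$

and **(2) is false**. The submodularity asserted in Proposition 3.2 of Hong et al. also fails, since

$$
r'(\{3,4\})=4>2>r'(\{3\})+r'(\{4\}).
$$

The error is in case (2b) of their Appendix B.2. A new feature is orthogonalized against $V_{S\cup\{j\}}$, and the resulting direction is then also treated as the one that this feature adds to $V_S$. These directions generally differ. Above, with $S=\emptyset$, the component of $u_4$ orthogonal to $u_3$ is not parallel to $u_4$.

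Samples 3 and 4 are valuable together because their large components cancel. A correct guarantee must account for such cancellation.

### 3.2. Objective

We first remove the choice of basis. The formula below is due to Hong et al., and Appendix B.1 proves it again.

**Proposition 3.1.** *Every $S\subseteq B$ satisfies $r(S)=\sqrt{\dim V_S}\;r'(S)$. Both $S'$ and $S^*$ have $k$ linearly independent features. In particular, $r(S')/r(S^*)=r'(S')/r'(S^*)$.*

To measure cancellation in a nonempty set $T$, put $v_d=u_d/\|u_d\|$ and define

$$
\sigma(T)=\min_{\|c\|_2=1}\Big\|\sum_{d\in T}c_dv_d\Big\|.
$$

This is the least singular value of the normalized features of $T$. Proposition 3.1 gives $0<\sigma(S^*)\le1$.

### 3.3. Optimization

**The corrected guarantee.** Our main positive result needs no further hypothesis on the batch.

**Proposition 3.2.** *With $\sigma=\sigma(S^*)$, Algorithm 1 satisfies*

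$$
r(S')\ge\frac{\sigma}{1+\sigma}\,r(S^*).
$$

The squares of the $k$ winning scores add up to $r'(S')^2$, so one score is at most $r'(S')/\sqrt k$. At that step, the projection of the residual onto $V_{S^*}$ has length at most $r'(S')/\sigma$. The part of $s$ already captured has length at most $r'(S')$. Adding the two bounds gives the result. Appendix B.2 contains the full proof.

**Recovering the original constant.** Two classical arguments, credited in Section 5, give conditions under which (2) does hold.

**Proposition 3.3.** *Let $L=\sum_{d\in B}\|u_d\|$, $t=k\|s\|^2/L^2$ and $\tau=\sigma(S'\cup S^*)$. Then*

$$
\frac{r(S')^2}{r(S^*)^2}\ge\max\Big\{\frac t{1+t},\;1-e^{-\tau^2}\Big\}.
$$

*In particular, (2) holds if $t\ge2/3$ or $\tau\ge0.72$.*

The first condition can be checked in one pass over the batch. For $k=32$, it holds whenever $\|s\|\ge0.145L$. The proof is in Appendix B.3.

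### 3.4. Realization

**The faster selection rule.** Hong et al. train with Algorithm 2, for which they state no ratio. The one-step argument applies to it as well (Appendix B.4).

**Proposition 3.4.** *Let $\sigma=\sigma(S^*)$ and $\kappa=\max_{d\in B}\|u_d\|/\min_{d\in S^*}\|u_d\|$. Algorithm 2 satisfies*

$$
r'(S'')\ge\frac{\sigma}{\kappa+\sigma}\,r'(S^*).
$$

*If it selects $k$ samples, the same inequality holds for $r$.*

**Gradients as features.** Restricting the features to last-layer gradients does not exclude our examples. For a linear model with loss $\frac12(\theta\cdot x-y)^2$, the sample $(x,y)=(u,-1)$ has gradient $u$ at $\theta=0$. Every finite family of vectors therefore arises in this way.

### 3.5. Discussion

Proposition 3.2 depends only on the conditioning of an optimal subset. This matters in batch selection, where near-duplicates are expected. One near-duplicate pair anywhere in the batch makes a bound based on the worst-conditioned subset almost empty. The proof is also elementary: it uses Pythagoras' theorem, the pigeonhole principle and the Cauchy–Schwarz inequality.

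## 4. Worst-Case Evaluation

### 4.1. Setup

Fix $k\ge2$ and $0<\sigma<\alpha<1$. In $\mathbb R^{2k}$, take

- unit vectors $x_1,\dots,x_k$ with pairwise inner products $-(1-\sigma^2)/(k-1)$;
- vectors $y_j=\alpha\sigma e_j$, where $e_1,\dots,e_k$ are orthonormal and orthogonal to every $x_i$.

The $x_i$ play the role of the cancelling pair in Section 3.1. Appendix B.5 checks that they exist and proves the next result.

### 4.2. Performance of the Two Algorithms

**Proposition 4.1.** *This batch has a unique optimum $S^*$, and*

$$
\sigma(S^*)=\sigma(S'\cup S^*)=\sigma,\qquad r(S')=\alpha\,r(S^*).
$$

*If each $y_j$ is replaced by the pair $(1+\alpha\sigma)e_j$ and $-e_j$, the optimum is unchanged and Algorithm 2 satisfies $r(S'')=\alpha\,r(S^*)$.*

Neither algorithm therefore has a positive constant ratio, for any fixed $k\ge2$. Letting $\alpha$ decrease to $\sigma$ gives, for every $0<\sigma<1$,

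$$
\frac1\sigma\;\le\;\sup_{B:\ \sigma(S^*)=\sigma}\frac{r(S^*)}{r(S')}\;\le\;\frac1\sigma+1 .
$$

So Proposition 3.2 determines the worst-case approximation factor to within an additive $1$. The same batches show that the threshold $0.72$ in Proposition 3.3 cannot be lowered below $1-e^{-1}\approx0.632$.

### 4.3. Further Analysis

**Other batch sizes.** Replace $y_1$ by several positive multiples of it that sum to $y_1$. This changes neither $s$, nor the available spans, nor the scores (1). Algorithm 1 thus fails for every $N_B\ge2k$, including the default setting $k=32$, $N_B=320$ of Hong et al.

**Other algorithms.** The obstruction lies in the objective itself (Appendix B.6).

**Proposition 4.2.** *Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm returns, for all integer features and all budgets, a feasible $S$ with $r(S)\ge2^{-N_B}r(S^*)$.*

## 5. Related Work

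**Greedy column selection** is the closest earlier work. Altschuler et al. (2016) analyze greedy selection through the least singular value of the optimal set. Their Lemma 2 bounds the gain at each step, and repeated halving of the remaining gap gives near-optimality with an enlarged budget. Summing that lemma over exactly $k$ steps gives the ratio $(\sqrt{1+\sigma^2}-1)/\sigma$, which is about $\sigma/2$ for small $\sigma$. The decomposition in our Appendix B.2 is theirs, and our bound can also be extracted from their proof by omitting the last relaxation in their equation (8). Our additions are the reduction to a single step and the family showing that the resulting leading constant is exact.

**Forward regression** was analyzed by Das and Kempe (2011) through the submodularity ratio and the spectra of residual covariance matrices. The second bound in Proposition 3.3 is essentially their spectral guarantee, and our direct proof of it is in the spirit of Elenberg et al. (2018). The first bound follows the argument of DeVore and Temlyakov (1996) for the orthogonal greedy algorithm; see also Barron et al. (2008). For a freely chosen target, Zhang et al. (2015) exhibit the failure of submodularity. Altschuler et al. (2016, Appendix A.3) and Elenberg et al. (2018, Appendix A) give bad instances for greedy selection. Our instances use the same cancellation mechanism while keeping the target equal to the sum of the features.

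**Hardness of sparse approximation** goes back to Natarajan (1995), who reduced from exact cover by 3-sets. Foster et al. (2015) prove strong inapproximability results for sparsity and residual error. Proposition 4.2 adapts the exact-cover reduction to the projection of the batch sum.

**Online batch selection** has met related issues for other objectives. Tang et al. (2026) show that a second-order validation surrogate is not submodular. Chen et al. (2026) give an eigenvalue-dependent guarantee for regularized gradient matching. We know of no earlier correction of (2).

## 6. Conclusion

The $1-e^{-1}$ guarantee for orthogonalized representativeness fails because features can cancel. One greedy step proves the replacement $\sigma/(1+\sigma)$, which is asymptotically sharp as $\sigma\to0$. The original constant remains valid when the batch sum is large enough relative to the feature norms.

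## A. Notations

| Notation | Description |
|---|---|
| $B$, $N_B$, $k$ | Batch, batch size, budget |
| $u_d$, $v_d$, $s$ | Feature, normalized feature, sum of all features |
| $V_S$, $P_S$ | Span of the features of $S$, projection onto it |
| $S_i$, $P_i$, $\rho_i$ | Selected set, projection and residual after $i$ steps |
| $S^*$, $S'$, $S''$ | An optimum, output of Algorithm 1, output of Algorithm 2 |
| $\sigma(T)$ | Least singular value of the normalized features of $T$ |

## B. Technical Details

### B.1. Proof of Proposition 3.1

Let $m=\dim V_S$. The sum $w$ of an orthonormal basis of $V_S$ has length $\sqrt m$. Orthogonal maps of $V_S$ carry $w$ to every vector of that length in $V_S$. The maximum of $w\cdot s=w\cdot P_Ss$ is therefore $\sqrt m\,\|P_Ss\|$.

Every greedy step raises the dimension, so $\dim V_{S'}=k$. Since $\sum_d u_d\cdot s=\|s\|^2>0$, some singleton has positive value, and so $r'(S^*)>0$. If $\dim V_{S^*}<k$, keep a basis among the features of $S^*$ and add a feature outside their span. The new set is feasible, its dimension is larger, and $r'$ has not decreased. This contradicts optimality. ∎

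### B.2. Proof of Proposition 3.2

Put $a=r'(S')$, and let $\delta_i$ be the winning score (1) at step $i$. Up to sign, the $\delta_i$ are the coordinates of $P_{S'}s$ in the Gram–Schmidt basis of the selected features. Hence $\sum_{i<k}\delta_i^2=a^2$. The denominator in (1) is at most $\|u_d\|$, and skipped features are orthogonal to $\rho_i$, so

$$
|v_d\cdot\rho_i|\le\delta_i\qquad\text{for all }d\in B. \tag{3}
$$

Choose a step $i$ with $\delta_i\le a/\sqrt k$. Write $p=P_{S^*}s=\sum_{d\in S^*}c_dv_d$ and $b=\|p\|$. Then $\|c\|_1\le\sqrt k\,\|c\|_2\le\sqrt k\,b/\sigma$, and

$$
b^2=p\cdot s=p\cdot P_is+p\cdot\rho_i\le ba+\|c\|_1\delta_i\le ba\Big(1+\frac1\sigma\Big). \tag{4}
$$

Divide by $b>0$ and apply Proposition 3.1. ∎

### B.3. Proof of Proposition 3.3

Keep $b$ and $\delta_i$ as above. Put $a_i=\|P_is\|$, so that $a_{i+1}^2=a_i^2+\delta_i^2$.

**First bound.** Let $R_i=\|\rho_i\|^2=\|s\|^2-a_i^2$. If $R_k=0$, then $a_k=\|s\|\ge b$ and we are done. Otherwise all $R_i$ are positive, and (3) gives $R_i=\rho_i\cdot s=\sum_d\rho_i\cdot u_d\le L\delta_i$. Therefore

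$$
\frac1{R_{i+1}}-\frac1{R_i}=\frac{\delta_i^2}{R_iR_{i+1}}\ge\frac{\delta_i^2}{R_i^2}\ge\frac1{L^2}.
$$

Summing gives $R_k\le\|s\|^2/(1+t)$. Hence $a_k^2\ge\frac t{1+t}\|s\|^2\ge\frac t{1+t}b^2$.

**Second bound.** We may assume $\tau>0$. Let $x$ be the projection of $\rho_i$ onto $V_{S_i\cup S^*}$. Then

$$
\|x\|^2=r'(S_i\cup S^*)^2-a_i^2\ge b^2-a_i^2.
$$

Write $x=\sum_{d\in S_i\cup S^*}c_dv_d$, so that $\|c\|_2\le\|x\|/\tau$. The features of $S_i$ are orthogonal to $\rho_i$, and at most $k$ others occur in this sum. By (3),

$$
\|x\|^2=x\cdot\rho_i\le\sqrt k\,\delta_i\|x\|/\tau.
$$

Thus $\delta_i^2\ge(\tau^2/k)(b^2-a_i^2)$ at every step. It follows that $b^2-a_k^2\le(1-\tau^2/k)^kb^2\le e^{-\tau^2}b^2$.

Proposition 3.1 transfers both bounds to $r$. If $t\ge2/3$ or $\tau\ge0.72$, the corresponding bound is at least $2/5>(1-e^{-1})^2$. ∎

### B.4. Proof of Proposition 3.4

If Algorithm 2 stops early, then $r'(S'')=\|s\|\ge r'(S^*)$. Suppose it takes $k$ steps. At each step $\sum_du_d\cdot\rho_i=\|\rho_i\|^2>0$. The selected feature $u$ therefore has a nonzero score and lies outside $V_{S_i}$. Hence $\dim V_{S''}=k$.

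Put $a=r'(S'')$ and $\delta_i=|u\cdot\rho_i|/\|u-P_iu\|$. Again $\sum_{i<k}\delta_i^2=a^2$. For $d\in S^*$, the selection rule gives

$$
|v_d\cdot\rho_i|\le\frac{|u\cdot\rho_i|}{\|u_d\|}\le\frac{\|u\|}{\|u_d\|}\,\delta_i\le\kappa\delta_i.
$$

With this in place of (3), the computation (4) gives $b\le a(1+\kappa/\sigma)$. Both spans have dimension $k$, so the inequality also holds for $r$. ∎

### B.5. Proof of Proposition 4.1

Put $\beta=(1-\sigma^2)/(k-1)$ and $\eta=\alpha\sigma$, so that $\sigma^2<\eta<\sigma$. The prescribed Gram matrix of $X=\{x_1,\dots,x_k\}$ is $(1+\beta)I-\beta\mathbf 1\mathbf 1^\top$. It has eigenvalue $\sigma^2$ on $\mathbf 1$ and eigenvalue $1+\beta$ on $\mathbf 1^\perp$. So the vectors exist, and $\sigma(X)=\sigma(B)=\sigma$. Its row sums give

$$
x_i\cdot s=\sigma^2,\qquad r'(X)^2=\Big\|\sum_ix_i\Big\|^2=k\sigma^2.
$$

**The optimum.** A unit vector $w=\sum c_ix_i$ in the span of $m$ of the $x_i$ has $\|c\|_2\le1/\sigma$. Thus $w\cdot s=\sigma^2\sum c_i\le\sigma\sqrt m$. By orthogonality, a feasible set $S$ consisting of $m$ of the $x_i$ and $\ell$ of the $y_j$ satisfies $r'(S)^2\le m\sigma^2+\ell\eta^2$. This is less than $k\sigma^2$ unless $S=X$. So $X$ is the unique optimum, and $r(X)=k\sigma$.

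**Algorithm 1.** As long as no $x_i$ has been selected, every $x_i$ has score $\sigma^2$, and every remaining $y_j$ has score $\eta>\sigma^2$. Hence $S'=\{y_1,\dots,y_k\}$. This gives $S'\cup S^*=B$ and $r(S')=k\eta=\alpha\,r(X)$.

**Algorithm 2.** The replacement preserves $s$ and the lines spanned by the features, so $X$ remains the unique optimum. As long as no $x_i$ has been selected, every $x_i$ has score $\sigma^2$. The two features on an unused axis $e_j$ have scores $(1+\eta)\eta$ and $\eta$, both above $\sigma^2$. Features on a used axis have score zero. The algorithm therefore selects one feature on each of the $k$ axes, and $r(S'')=k\eta$. ∎

### B.6. Proof of Proposition 4.2

The following problem is NP-complete (Gonzalez, 1985). The input is a universe of $3q$ elements and a family of $3q$ triples, with each element in exactly three triples. The question is whether some $q$ of the triples cover the universe.

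Put $N_B=3q+1$, $k=q+1$ and $M=2^{N_B}$. In $\mathbb R^{3q}\times\mathbb R$, take a feature $u_A=(M\mathbf 1_A,0)$ for each triple $A$, and one more feature $z=(-3M\mathbf 1,1)$. This instance has polynomial bit length, and its features sum to $s=(0,1)$.

If a cover $\mathcal C$ by $q$ triples exists, its triples are disjoint and $s=z+3\sum_{A\in\mathcal C}u_A$. These $k$ features are independent, so $r(S^*)=\sqrt k$.

Now let $S$ be a feasible set that does not consist of $z$ and such a cover. If $S$ omits $z$, then $r(S)=0$. Otherwise it contains at most $q$ triples, and they miss some element $j$. The vector $w=(\mathbf 1_{\{j\}},3M)$ is then orthogonal to $V_S$, so

$$
r'(S)^2\le1-\frac{(s\cdot w)^2}{\|w\|^2}=\frac1{1+9M^2}.
$$

In both cases $r(S)<2^{-N_B}\sqrt k$. An algorithm with the stated ratio must therefore return $z$ and a cover whenever a cover exists. Inspecting its output decides the problem in polynomial time. ∎

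## C. Limitation and Future Work

Proposition 3.2 is a replacement for (2), not a proof of it. It is sharp to first order for small $\sigma$, but we do not determine the exact worst-case ratio at a fixed $\sigma$. Our negative results concern worst-case batches and do not contradict the experiments of Hong et al. Measuring $t$ along real training runs would show how often Proposition 3.3 certifies the original constant.
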